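# The Price of Multigroup Fairness in Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking derived from a learned predictor is multigroup fair if every protected group receives each position as often as it would under the true label distributions. Devic, Korolova, Kempe and Sharan (2024) proved that uncertainty aware (UA) ranking inherits this property from multiaccurate predictors. They asked which other ranking functions do, and what happens when labels are correlated. We address both questions and determine how much utility fairness costs.

We first show that an anonymous ranking function can be made fair from $m$ labels per training individual if and only if it is a polynomial of degree at most $m$ in each prediction. For $m=1$, the only such function that sorts known labels correctly is UA ranking. Our main result is the optimal tradeoff between utility, stability and fairness. Given $N$ training individuals, with $N$ at least a fixed polynomial, the least regret of a fair $\gamma$-stable ranking function on the top $k$ of $n$ positions is
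$$\Theta\Big(\min\Big\{1,\ \frac1{k\gamma}+\frac{\ln(n/k)}{\min\{m,\sqrt{m\ln N}\}}\Big\}\Big).$$
We also find the leading constant: with unlimited data, fairness costs asymptotically $\ln(n/k)/(\pi m)$. Finally, for arbitrary pools with correlated labels, the cost in polynomially large pools rises to $m^{-1/2+o(1)}$, however many pools are observed.

## 1 Introduction

Employers, funding agencies and online platforms distribute scarce attention by ranking. The order usually comes from a learned predictor, which is wrong about many individuals. One can still hope that its errors cancel within groups. For instance, older applicants should reach the top of a shortlist as often as they would if everyone's true chances of success were known.

Devic et al. (2024) formalized this hope using *ranking functions*, which map probabilistic predictions to a distribution over rankings. In addition to treating individuals symmetrically, a ranking function should have three properties.

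**Multigroup fairness.** Each group's share of each position should be nearly the same under the learned predictor as under the ground truth.

**Stability.** Nearby predictions should lead to nearby distributions over rankings.

**Utility.** The first positions should go to individuals whose predicted merit is close to the best available.

The uncertainty aware (UA) ranking function of Singh et al. (2021) samples one label for each individual and sorts the samples. Devic et al. proved that it is stable, and that it is fair whenever the predictor is multiaccurate. They also showed that sorting by predicted merit, which maximizes utility, has neither property, and they proposed a random choice between the two as a compromise.

This leaves open whether a better ranking function, or a better learner, could have all three properties. Their paper closes with two related problems: to characterize the ranking functions that inherit fairness, and to handle correlated labels and non-i.i.d. data.

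### 1.1 Our Contributions

The answers depend on the number $m$ of independent labels observed for each training individual. The usual setting is $m=1$. Larger values arise when a proposal has several reviewers or an item is shown to several users.

In Section 3, we characterize the anonymous ranking functions for which any learner can guarantee fairness. They are the polynomials of degree at most $m$ in each prediction. For $m=1$, they are also exactly the functions that inherit fairness from multiaccuracy or multicalibration. The "individual interpolation" property of Devic et al. is thus necessary and sufficient, and UA ranking is essentially unique. In large pools, their compromise is asymptotically optimal, although it can lose nearly all utility.

Section 4 contains our main result, Theorem 10, which determines the tradeoff for every $m$. Consider the top position and unlimited training data. The obvious extension of UA ranking sorts by the average of $m$ sampled labels, and has regret of order $\sqrt{\ln n/m}$. We construct a fair ranking function with regret about $\ln n/(\pi m)$, and prove that no ranking function and learner can improve the constant $1/\pi$. The construction perturbs merits with skewed noise whose density has a compactly supported Fourier transform. The lower bound comes from an extremal inequality for polynomials on two intervals.

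In Section 5, we allow arbitrary distributions over pools and arbitrary correlations between labels. With unlimited data, neither change alone raises the price. Together, they change the exponent of $m$ from $1$ to $1/2$ (Theorem 17).

### 1.2 Related Work

**Fairness in Ranking.** We use the model and the fairness benchmark of Devic et al. (2024). Their negative result on fairness concerns the utility-maximizing function with a particular predictor. Ours apply to all ranking functions and all learners. Dwork et al. (2019) relate multiaccuracy (Kim et al., 2019) and multicalibration (Hébert-Johnson et al., 2018) to deterministic rankings that are consistent with the evidence. They do not require agreement with a ground truth ranking.

**Transformations of the Ground Truth.** The closest precedent for Section 3 is due to Dwork, Reingold and Rothblum (2023). They ask for which transformations of one individual's true probability an indistinguishable predictor can be learned, and the answer is essentially the affine ones. This is the one-person, one-label analogue of Theorem 7.

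**Repeated Labels.** Ahdritz et al. (2025) use several labels per input to define higher-order calibration. Tian et al. (2017) and Vinayak et al. (2019) estimate a distribution of coin biases, from $m$ tosses of each of $N$ coins, at the optimal earth mover's rates $1/m$ and $1/\sqrt{m\ln N}$. These two scales, and the use of moment matching and unbiased polynomial estimators, come from their work. An earth mover's guarantee does not control the top $k/n$ fraction of a distribution, which decides a ranking. The factor $\ln(n/k)/\pi$ and the ranking function attaining it need different arguments.

**Stability and Utility.** Goldberg et al. (2026) give nearly tight tradeoffs between smoothness and regret for selection lotteries, without a learning requirement. The stability term in Theorem 10 is the analogue of their result in a different norm.

**Approximate Degree.** Section 5 uses the formulas of high approximate degree constructed by Sherstov (2022). Jayaram et al. (2026) use the same formulas for lower bounds on embeddings of maximum inner products.

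## 2 Notation and Preliminaries

Matrix norms are entrywise, $d_{\rm TV}$ is total variation distance, and all maps are measurable. Throughout, $n,L\ge2$.

### 2.1 Predictors and Ranking Functions

Let $\mathcal X$ be a finite set of individuals, and let $\Delta_L$ be the set of distributions on the labels $[L]$. The ground truth is a map $f^*:\mathcal X\to\Delta_L$. A *predictor* $f$ is a map of the same kind. It may be randomized, with independent randomness at each evaluation.

Labels have utilities $0=v_1<\dots<v_L=1$. The *merit* of $\mathbf p\in\Delta_L$ is $\tau(\mathbf p)=\sum_\ell v_\ell p_\ell$. Note that $|\tau(\mathbf p)-\tau(\mathbf p')|\le\frac12\|\mathbf p-\mathbf p'\|_1$.

A *ranking function* $r$ maps a matrix $P$ with rows $\mathbf p_1,\dots,\mathbf p_n\in\Delta_L$ to a doubly stochastic matrix. The entry $r(P)_{i,t}$ is the probability that individual $i$ receives position $t$. We write $u_i=\tau(\mathbf p_i)$. The UA ranking function $r_{\rm UA}$ draws independent labels from the rows and sorts them, breaking ties uniformly.

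### 2.2 Desiderata of Ranking Functions

A ranking function is *anonymous* if permuting the rows of $P$ permutes the rows of $r(P)$ in the same way. It is *$\gamma$-stable* if $\|r(P)-r(P')\|_\infty\le\gamma\|P-P'\|_1$ for all $P,P'$.

**Definition 1 (Regret).** Let $u_{(1)}\ge\dots\ge u_{(n)}$ be the sorted merits. The regret of $r$ on the top $k$ positions is
$$\mathrm{Reg}_k(r)=\sup_P\ \frac1k\sum_{t=1}^k\Big(u_{(t)}-\sum_i r(P)_{i,t}\,u_i\Big).$$

Until Section 5, a *pool* $\mathbf x=(x_1,\dots,x_n)$ consists of independent draws from a distribution $\mathcal D$ on $\mathcal X$.

**Definition 2 (Unfairness).** The *share* of position $t$ received by a group $S\subseteq\mathcal X$ is
$$\mathrm{sh}_{S,t}(r,f)=\mathbb E\sum_i \mathbf 1_{x_i\in S}\; r(f(\mathbf x))_{i,t}.$$
The *unfairness* of $(r,f)$ toward a collection $\mathcal C$ of groups is $\max_{S\in\mathcal C,\,t\in[n]}|\mathrm{sh}_{S,t}(r,f)-\mathrm{sh}_{S,t}(r,f^*)|$.

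This is $n$ times the quantity bounded by Devic et al., so that a share is the probability that position $t$ goes to a member of $S$.

As in their utility model, regret is measured on the predictions given to $r$. It therefore bounds how far the benchmark $r\circ f^*$ falls short of the true merit order. The true utility of $r\circ f$ also depends on how informative the groups are. If $\tau\circ f^*$ is uniformly within $\epsilon$ of $\sum_{S\in\mathcal C}a_S\mathbf 1_S$ and the unfairness is $\eta$, the expected true loss per top position is at most $\mathrm{Reg}_k(r)+\eta\sum_S|a_S|+2\epsilon$.

### 2.3 Learning from Repeated Labels

**Definition 3 (Learnability).** A learner receives $\mathcal C$ and $N$ independent individuals $x\sim\mathcal D$, each with $m$ independent labels from $f^*(x)$. It outputs a predictor $f$. We call $r$ *$(m,N,\eta)$-learnable for $G$ groups* if some learner achieves unfairness at most $\eta$ with probability at least $2/3$, for all $\mathcal X,\mathcal D,f^*$ and all $\mathcal C$ with $|\mathcal C|\le G$.

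**Definition 4.** A predictor is *$(\mathcal C,\alpha)$-multiaccurate of order $m$* if
$$\big|\mathbb E\big[\mathbf 1_{x\in S}\,\big(q(f(x))-q(f^*(x))\big)\big]\big|\le\alpha$$
for all $S\in\mathcal C$ and all monomials $q$ of degree at most $m$. A deterministic predictor is *perfectly multicalibrated* if $\mathbb E[\mathbf 1_{x\in S}(f^*(x)-f(x))\mid f(x)]=0$ for all $S\in\mathcal C$.

Order one is ordinary multiaccuracy.

## 3 Ranking Functions that Preserve Multigroup Fairness

We first record one tool for constructing learners and one for ruling them out. We then prove the characterization and derive its consequences for single labels.

### 3.1 Learning and Indistinguishability

The first lemma is the standard game-theoretic approach to multiaccuracy; see Haghtalab et al. (2023). A proof is in Appendix A.

**Lemma 5.** Let $(Z,Y)$ be a random pair with $Y\in\mathbb R^J$, and let $\mathcal K\subset\mathbb R^J$ be compact with $\mathbb E[Y\mid Z]\in\operatorname{conv}\mathcal K$. Let $\mathcal T$ be a finite family of $\mathbb R^J$-valued tests with $|\langle\phi(Z),Y-v\rangle|\le B$ for all $\phi\in\mathcal T$ and $v\in\mathcal K$. From $N$ samples, one can compute $\mathcal K$-valued maps $h_1,\dots,h_N$ such that, with probability at least $2/3$,
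$$\max_{\phi\in\mathcal T}\Big|\mathbb E\Big\langle\phi(Z),\,Y-\frac1N\sum_s h_s(Z)\Big\rangle\Big|=O\Big(B\sqrt{\ln(2|\mathcal T|)/N}\Big).$$

A *population* is a triple $(\beta,\mu_{\rm in},\mu_{\rm out})$. Each individual is a group member with probability $\beta$. Their true label distribution is drawn from $\mu_{\rm in}$ if they are a member, and from $\mu_{\rm out}$ otherwise. The population's share of position $t$ is the probability that $r$ gives $t$ to a member, when applied to the true distributions of $n$ independent individuals. An *observation* consists of one individual's membership and $m$ labels.

**Lemma 6.** Let $r$ be $(m,N,\eta)$-learnable for one group. Suppose that two populations have the same $\beta$, and that their laws of $N$ independent observations are within total variation distance $1/4$. Then their shares of each position differ by at most $2\eta$.

*Proof.* Take $\mathcal X=\{0,1\}\times[R]$ and $S=\{1\}\times[R]$. Let $\mathcal D$ give $S$ mass $\beta$, with an independent uniform second coordinate. Given a population, draw the values $f^*(x)$ independently, from $\mu_{\rm in}$ on $S$ and from $\mu_{\rm out}$ elsewhere. We let $R\to\infty$.

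The sample repeats an individual with probability at most $N^2/R$. Thus the learner's inputs in the two cases are within distance $1/4+o(1)$.

The mean of $\mathrm{sh}_{S,t}(r,f^*)$ is within $n^2/R$ of the population's share, and changing one value of $f^*$ moves it by at most $n/R$. By the Efron–Stein inequality, it converges in probability to the population's share.

The number $\mathrm{sh}_{S,t}(r,f)$ depends only on the learner's output. If the two population shares differed by more than $2\eta$, comparing this number with their midpoint would identify either population with probability $2/3-o(1)$. That requires distance at least $1/3-o(1)$. ∎

### 3.2 The Characterization

We say that $r$ has *row degree at most $m$* if each entry of $r(P)$ is a polynomial of degree at most $m$ in each row of $P$.

**Theorem 7.** For an anonymous ranking function $r$ and an integer $m\ge1$, the following are equivalent.

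- **(a)** $r$ has row degree at most $m$.
- **(b)** There is a constant $C_r$ such that the unfairness is at most $C_r\alpha$ whenever $\mathcal X\in\mathcal C$ and $f$ is $(\mathcal C,\alpha)$-multiaccurate of order $m$.
- **(c)** For all $\eta>0$ and $G$, there is an $N$ such that $r$ is $(m,N,\eta)$-learnable for $G$ groups.

For $m=1$, they are also equivalent to:

- **(d)** The unfairness is zero whenever $\mathcal X\in\mathcal C$ and $f$ is perfectly multicalibrated.

*Proof.* Assume (a), and expand the entries of $r$ into products of monomials, one monomial for each row. By independence, a share is a fixed polynomial in the numbers $\mathbb E[\mathbf 1_{x\in S}\,q(f(x))]$ and $\mathbb E[q(f(x))]$. These lie in $[0,1]$, so (b) follows.

Assume (b). The indicator that the first $j$ labels of $x$ are $\ell_1,\dots,\ell_j$ has mean $f^*(x)_{\ell_1}\cdots f^*(x)_{\ell_j}$. Apply Lemma 5 with $Z=x$, with $Y$ the vector of these indicators, and with $\mathcal K$ the set of monomial vectors of points of $\Delta_L$. Each test reads one coordinate on one set in $\mathcal C\cup\{\mathcal X\}$. The predictor chooses $s$ uniformly and outputs the point corresponding to $h_s(x)$. It is multiaccurate of order $m$, with $\alpha\to0$ as $N\to\infty$. This gives (c).

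By Lemma 6, (c) implies the following property.

> $(*)$ The shares of a finitely supported population depend only on $\beta$ and on the moments of $\mu_{\rm in}$ and $\mu_{\rm out}$ of order at most $m$.

For $m=1$, (b) implies (d), and (d) also implies $(*)$. To see the latter, use the support of the population as $\mathcal X$, and predict the mean of $\mu_{\rm in}$ on $S$ and the mean of $\mu_{\rm out}$ elsewhere. This predictor is perfectly multicalibrated for $\{S,\mathcal X\}$, and its shares depend only on $\beta$ and the two means.

It remains to derive (a) from $(*)$. Fix $t$ and let $g(\mathbf p_1,\dots,\mathbf p_n)=r(P)_{1,t}$. By anonymity, $g$ is symmetric in its last $n-1$ arguments. For a finite set $A\subset\Delta_L$ and $a,b\in\mathbb R^A$, let
$$\Phi(a,b)=\sum_{\mathbf p_1,\dots,\mathbf p_n\in A}g(\mathbf p_1,\dots,\mathbf p_n)\,a(\mathbf p_1)\,b(\mathbf p_2)\cdots b(\mathbf p_n).$$
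A population supported on $A$ has share $n\Phi(\beta\mu_{\rm in},\,\beta\mu_{\rm in}+(1-\beta)\mu_{\rm out})$.

Let $\sigma\in\mathbb R^A$ annihilate all polynomials of degree at most $m$. By $(*)$ and homogeneity,
$$\Phi(a+y\sigma,\,b+z\sigma)=\Phi(a,b)$$
whenever $0<a<b$ coordinatewise and $y,z$ are small. Both sides are polynomials, so the identity holds everywhere.

Differentiate it at $y=z=0$, separately in $y$ and in $z$. A symmetric multilinear form that vanishes on the diagonal $(b,\dots,b)$ is zero. Hence $\sigma$ annihilates $g$ in any one argument, for all values of the other arguments in $A$. By linear algebra, each such one-argument function agrees on $A$ with a polynomial of degree at most $m$. Let $A$ range over the finite supersets of a fixed interpolation set for these polynomials. Interpolating in each argument then gives (a). ∎

### 3.3 Consequences for Single Labels

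**Corollary 8.** An anonymous ranking function inherits fairness from multiaccuracy or multicalibration if and only if it samples one label per individual, independently, and applies an anonymous rule to the samples. If it also sorts correctly whenever all labels are certain, it is $r_{\rm UA}$.

*Proof.* A function is affine in each row exactly when it equals the expectation of its values on independently sampled point masses. On point masses, correct sorting and anonymity force uniform tie-breaking. ∎

Devic et al. call it *individual interpolation* when random competitors can be replaced by their mean prediction without changing an individual's expected outcome. Row degree one implies this property. Conversely, the argument with symmetric forms shows that under individual interpolation, row $i$ of $r(P)$ is affine in every other row of $P$. The column sums then make it affine in row $i$ as well. So the property is necessary and sufficient.

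Allowing some unfairness recovers very little utility.

**Proposition 9.** If $r$ has unfairness at most $\eta$ for every perfectly multicalibrated predictor (with $\mathcal X\in\mathcal C$), then $\mathrm{Reg}_1(r)\ge1-\eta-3\sqrt{\ln n/n}$.

*Proof.* Let $q=\sqrt{\ln n/n}$, and use only the labels $1$ and $L$. Let $S$ have mass $q$. A $q$ fraction of $S$ has merit $1$, the rest of $S$ has merit $0$, and everyone else has merit $q$. The constant predictor of merit $q$ is perfectly multicalibrated for $\{S,\mathcal X\}$ and gives $S$ share $q$. Under $f^*$, the first position therefore has expected merit at most $(q+\eta)+q$. The pool contains an individual of merit $1$ with probability $1-(1-q^2)^n\ge1-q$. ∎

The mixture of Devic et al. that sorts by merit with probability $\eta$, and otherwise uses $r_{\rm UA}$, has unfairness at most $\eta$ for these predictors and regret at most $1-\eta$. It is therefore asymptotically optimal in the worst case.

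## 4 Utility-Stability-Fairness Tradeoffs

We now turn to our main result. With finitely many individuals, not every polynomial of degree $m$ can be estimated. The usable degree is
$$d(m,N)=\max\{j:\theta_j\ge1/N\},\qquad\text{where}\quad\theta_j=\prod_{i=0}^{j-1}\frac{m-i}{m+2+i}.$$
Here $\theta_j=0$ for $j>m$, and $\theta_m=1/\binom{2m+1}{m}$. Also, $\ln(1/\theta_j)=\Theta(j^2/m)$ for $1\le j\le m$. Therefore, for $N\ge3$,
$$d(m,N)=\Theta\big(\min\{m,\sqrt{m\ln N}\}\big),\qquad\text{and } d(m,N)=m\text{ if }N\ge4^m.$$
The factors of $\theta_j$ decrease, so $\ln(1/\theta_j)/j$ is nondecreasing. This gives
$$d(m,N^c)\le c\,(d(m,N)+1)\qquad\text{for }c\ge1.\tag{1}$$

**Theorem 10.** For every $\kappa\in(0,1)$, there is a constant $C$ with the following property. Let $1\le k\le n/2$, $\gamma\ge1$, $0<\eta\le1/10$ and $N\ge(nm\ln(2G)/\eta)^C$. Write $\Lambda=\ln(n/k)$ and $d=d(m,N)$. Let $\rho$ be the infimum of $\mathrm{Reg}_k(r)$ over anonymous, $\gamma$-stable ranking functions that are $(m,N,\eta)$-learnable for $G$ groups.

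1. $\rho$ is within a factor $C$ of $\min\{1,\ 1/(k\gamma)+\Lambda/d\}$.
2. If $C\le\Lambda\le d/C$ and $k\gamma\ge Cd/\Lambda$, then
$$(1-2\eta-\kappa)\,\frac{\Lambda}{\pi d}\ \le\ \rho\ \le\ (1+\kappa)\,\frac{\Lambda}{\pi d}.$$

We show in turn that degree about $d$ is learnable, that this degree suffices for the stated regret, and that no learnable function does better. Section 4.4 combines the three steps.

### 4.1 Learning Low-Degree Ranking Functions

Let $e_0,e_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $|e_j|\le\sqrt{2j+1}$. The next lemma restates the spectrum of the Bernstein–Durrmeyer operator (Derriennic, 1981). A proof is in Appendix A.

**Lemma 11.** There are functions $\hat e_0,\dots,\hat e_m$, orthonormal under the uniform distribution on $\{0,\dots,m\}$, such that $\mathbb E[\hat e_j(\mathrm{Bin}(m,u))]=\sqrt{\theta_j}\,e_j(u)$ for all $u\in[0,1]$.

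**Proposition 12.** Let $1\le d\le m$, and suppose that the entries of $r$ are polynomials in $u_1,\dots,u_n$ of degree at most $d$ in each variable. Then $r$ is $(m,N,\eta)$-learnable for $G$ groups whenever $N\theta_d\ge Cn^4m^2\eta^{-2}\ln(2mG)$, where $C$ is an absolute constant.

*Proof.* Replace each observed label $\ell$ by a coin of bias $v_\ell$. The number $s$ of heads for individual $x$ is $\mathrm{Bin}(m,\tau(f^*(x)))$. So $Y_j=\hat e_j(s)/\sqrt{\theta_j}$ has conditional mean $e_j(\tau(f^*(x)))$, and $|Y_j|\le\sqrt{(m+1)/\theta_d}$ for $j\le d$.

Apply Lemma 5 as in Theorem 7, with $\mathcal K=\{(e_j(u))_{j=1}^d:u\in[0,1]\}$. We obtain a predictor with
$$\big|\mathbb E\big[\mathbf 1_{x\in S}\big(e_j(\tau(f(x)))-e_j(\tau(f^*(x)))\big)\big]\big|\le\alpha=O\Big(\sqrt{\tfrac{m\ln(2mG)}{N\theta_d}}\Big)$$
for all $j\le d$ and $S\in\mathcal C\cup\{\mathcal X\}$. By Cauchy–Schwarz, the same holds with error $\sqrt d\,\alpha$ for every polynomial of degree at most $d$ that is bounded by $1$ on $[0,1]$.

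In $\mathbb E[\mathbf 1_{x_i\in S}\,r(\cdot)_{i,t}]$, replace $f^*$ by $f$ one row at a time. Conditioned on the other individuals and their rows, the entry is such a polynomial. Each replacement therefore costs at most $\sqrt d\,\alpha$. Summing over rows and over $i$ bounds the unfairness by $n^2\sqrt d\,\alpha\le\eta$. ∎

### 4.2 An Optimal Ranking Function

We rank by $\omega u_i+\xi_i$, for a scale $\omega$ and independent noise $\xi_i$. Upward noise is costly because any of $n$ weak individuals may receive it. Downward noise matters only through its mean. The key lemma exploits this asymmetry while keeping the density smooth enough for polynomial approximation.

**Lemma 13.** For every $\kappa>0$, there is a $C$ such that for every $\Lambda>0$, some probability density $h$ on $\mathbb R$ has the following properties.

1. $h$ extends to an entire function with $\int|h(y+iv)|\,dy\le e^{2|v|}$ for all real $v$.
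2. For $\xi\sim h$, we have $\mathbb E\xi\ge-(1+\kappa)\Lambda/\pi$ and $\mathbb E\xi^+\le Ce^{-\Lambda}$.

The proof is in Appendix A.

**Proposition 14.** For every $\kappa\in(0,1/2)$, there is a $C$ such that the following holds for all $k\le n/2$, $\gamma\ge1$ and integers $d\ge C(1+\Lambda)$, where $\Lambda=\ln(n/k)$. There is an anonymous ranking function $r$, polynomial of degree at most $d$ in each merit, with
$$\mathrm{Reg}_{k'}(r)\le\frac{1+\kappa}{1-\kappa}\cdot\frac{\Lambda}{\pi d}+\frac Cd+\frac1{2\gamma}\qquad\text{for all }k'\ge k.$$
Its distributions over rankings on $P$ and $P'$ are within total variation distance $\gamma\|P-P'\|_1$.

*Proof.* Let $\omega=(1-\kappa)d$. Let $\xi$ be the noise from Lemma 13 plus an independent uniform variable on $[-\omega/\gamma,0]$, and let $\bar h$ be its density. Property 1 and the bound on $\mathbb E\xi^+$ still hold, and the mean decreases by $\omega/(2\gamma)$.

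*Ideal scores.* First give individual $i$ the score $\omega u_i+\xi_i$. Its density is $K(u_i,y)$, where $K(u,y)=\bar h(y-\omega u)$. Let $A$ be the $k'$ individuals of highest score, and $A^*$ the $k'$ of highest merit. Comparing total scores gives
$$\omega\Big(\sum_{A^*}u_i-\sum_Au_i\Big)\le\sum_A\xi_i-\sum_{A^*}\xi_i\le\sum_{i=1}^n\xi_i^+-\sum_{A^*}\xi_i.$$
The regret of the ideal scores is thus at most
$$\frac{e^\Lambda\,\mathbb E\xi^+-\mathbb E\xi}{\omega}\le\frac{1+\kappa}{1-\kappa}\cdot\frac\Lambda{\pi d}+O_\kappa\Big(\frac1d\Big)+\frac1{2\gamma}.\tag{2}$$
The uniform summand also ensures $d_{\rm TV}(K(u,\cdot),K(u',\cdot))\le\gamma|u-u'|$.

*Polynomial scores.* Expand $K(u,y)=\sum_{j\ge0}c_j(y)\,T_j(2u-1)$ in Chebyshev polynomials. For $j\ge1$,
$$c_j(y)=\frac1\pi\int_0^{2\pi}\bar h\Big(y-\omega\,\frac{1+\cos\varphi}2\Big)e^{ij\varphi}\,d\varphi .$$
Integrating in $y$ gives $\int c_j=0$ for $j\ge1$, and similarly $\int c_0=1$.

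Fix $v=v(\kappa)>0$ with $(1-\kappa)\sinh v\le(1-\kappa/2)v$, and shift the contour to $\varphi+iv$. Since $|\operatorname{Im}\cos(\varphi+iv)|\le\sinh v$, property 1 yields
$$\|c_j\|_1\le2e^{\omega\sinh v-jv}\le2e^{-\kappa vj/2}\qquad(j>d).$$
For $C$ large, it follows that $\epsilon:=\sum_{j>d}\|c_j\|_1\le e^{-\Lambda}/d$ and $\sum_{j>d}j^2\|c_j\|_1\le1$. Define
$$\tilde K(u,y)=\frac1{1+\epsilon}\Big(\sum_{j\le d}c_j(y)\,T_j(2u-1)+\sum_{j>d}|c_j(y)|\Big).$$
This integrates to $1$ in $y$, and $\tilde K\ge K/(1+\epsilon)$. So $\tilde K(u,\cdot)$ is a probability density within total variation distance $\epsilon$ of $K(u,\cdot)$.

Let $r$ draw independent scores from the densities $\tilde K(u_i,\cdot)$ and sort them. It is anonymous, and its entries have degree at most $d$ in each $u_i$.

*Regret and stability.* Changing one score changes the top $k'$ by at most one exchange. Coupling with the ideal scores therefore adds at most $n\epsilon/k\le1/d$ to (2). Since $|T_j'|\le j^2$ on $[-1,1]$,
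$$d_{\rm TV}(\tilde K(u,\cdot),\tilde K(u',\cdot))\le\Big(\gamma+\sum_{j>d}j^2\|c_j\|_1\Big)|u-u'|\le2\gamma|u-u'|.$$
Summing over individuals gives the bound $\gamma\|P-P'\|_1$. ∎

With $k=1$, a single ranking function controls every prefix of the ranking. It therefore controls the utility for every nonincreasing vector of nonnegative position weights.

### 4.3 A Lower Bound for Every Learner

We need two distributions of merit that have the same low moments but very different upper tails. The second key lemma supplies them. Its proof is in Appendix A.

**Lemma 15.** Let $d\ge1$ and $\delta\in(0,1/2]$. In each of the following cases, there are distributions $\nu_0,\nu_1$ on $[-1,1]$ with equal first $d$ moments, with $\nu_0((0,1])\le\delta$, and with the stated mass at $b$.

1. If $0<b<g<1$ and $\dfrac{\pi gd}{2\sqrt{1-g^2}}\le\ln\dfrac1\delta$, then $\nu_1(\{b\})\ge\delta\exp\big(\tfrac23\,d\,(g-b)^{3/2}g^{-1/2}\big)$.
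2. If $b=\delta/(2d)$, then $\nu_1(\{b\})\ge1-\delta$.

**Proposition 16.** For every $\kappa\in(0,1/100]$, there is a $C$ such that the following holds. Let $k\le n/2$, $\Lambda=\ln(n/k)$ and $\eta\le1/10$. Let $r$ be $(m,N,\eta)$-learnable for one group, and let $d\ge C$ be an integer with $\theta_{d+1}\le\kappa/(32n(m+1)^2N)$.

1. If $\Lambda\ge C$, then $\mathrm{Reg}_k(r)\ge(1-2\eta-6\kappa)\min\{\kappa/2,\ \Lambda/(\pi d)\}$.
2. In all cases, $\mathrm{Reg}_k(r)\ge\kappa k/(200nd)$.

*Proof.* Identify $z\in[-1,1]$ with the prediction on the labels $\{1,L\}$ that has merit $(1+z)/2$. Put $\delta=\kappa k/n$, and take $b,\nu_0,\nu_1$ from either case of Lemma 15. Let $\mu_c=(1-\delta)\nu_c+\delta\,\mathrm{Unif}[-1,1]$ for $c\in\{0,1\}$. We compare the populations $(\beta,\mu_0,\mu_0)$ and $(\beta,\mu_1,\mu_0)$.

*The populations are indistinguishable.* The number of labels equal to $L$ is a sufficient statistic for an individual's labels. By Lemma 11, its density under $\mu_c$, relative to the uniform distribution, is $\sum_{j\le m}\sqrt{\theta_j}\,\mathbb E_{\mu_c}[e_j(u)]\,\hat e_j$. The uniform component of $\mu_c$ makes this density at least $\delta$. The coefficients with $j\le d$ agree for $c=0,1$. Hence the $\chi^2$ divergence of one observation is at most
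$$\frac1\delta\sum_{d<j\le m}4(2j+1)\theta_j\le\frac{4(m+1)^2\theta_{d+1}}\delta\le\frac1{8N}.$$
KL divergence is at most $\chi^2$ divergence, so Pinsker's inequality puts the laws of $N$ observations within distance $1/4$.

In the first population, membership is independent of the predictions, and every share equals $\beta$. By Lemma 6, every share in the second population is at most $\beta+2\eta$.

*Small shares force regret.* In a pool from the second population, let

- $W$ be the number of members placed in the top $k$,
- $Z_0$ be the number of non-members with $z>0$,
- $Z_1$ be the number of members with $z=b$.

Then $\mathbb EW\le(\beta+2\eta)k$ and $\mathbb EZ_0\le2\delta n=2\kappa k$. The $j$th best individual in the pool has $z\ge b$ when $j\le Z_1$. The $j$th best among those placed in the top $k$ has $z\le0$ when $j>W+Z_0$. Therefore
$$\mathrm{Reg}_k(r)\ge\frac b2\Big(\frac{\mathbb E\min\{Z_1,k\}}k-\beta-2\eta-2\kappa\Big).\tag{3}$$

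*Part 1.* Take $\beta=\kappa$, $g=\min\{\kappa,\ 2(1-\kappa)\Lambda/(\pi d)\}$ and $b=(1-\kappa)g$. The first case of Lemma 15 applies, since $\pi gd/(2\sqrt{1-g^2})\le\Lambda\le\ln(1/\delta)$. The variable $Z_1$ is binomial, with mean at least
$$\tfrac12\kappa^2k\exp\big(\tfrac23\kappa^{3/2}gd\big).$$
For $C$ large, this exceeds $4k/\kappa$, and Chebyshev's inequality gives $\Pr[Z_1<k]\le\kappa$. So (3) is at least $\frac b2(1-2\eta-4\kappa)$. The claim follows from $b/2\ge(1-\kappa)^2\min\{\kappa/2,\Lambda/(\pi d)\}$.

*Part 2.* Take $\beta=1/2$ and the second case of Lemma 15. The number of members is $Z\sim\mathrm{Bin}(n,1/2)$, and $\mathbb E[Z-Z_1]\le\delta n=\kappa k$. Since $k\le n/2$,
$$\frac{\mathbb E\min\{Z,k\}}k\ge\mathbb E\min\Big\{\frac{2Z}n,1\Big\}=1-\frac{\mathbb E|Z-n/2|}n\ge\frac34.$$
The last step is an equality for $n=2,3$, and follows from the variance for $n\ge4$. So (3) is at least $\frac b2(\frac14-2\eta-3\kappa)\ge b/100$. ∎

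### 4.4 Proof of the Tradeoff

*Proof of Theorem 10.* Apply Propositions 14 and 16 with a parameter $\kappa'$ that is small in terms of $\kappa$. Let $C'$ be the larger of their constants, and take $C$ large in terms of $\kappa'$ and $C'$.

*Upper bound.* Let $d_-=d(m,N^{1/(1+\kappa')})$. By (1), $d_-\ge d/(1+\kappa')-1$. If $d_-<C'(1+\Lambda)$, then $\Lambda/d$ is bounded below by a constant. In that case, the uniformly random ranking proves part 1, and the hypothesis of part 2 fails.

Otherwise, use Proposition 14 with degree $d_-$ and with $k\gamma$ in place of $\gamma$. Then shuffle the first $k$ positions uniformly, and separately shuffle the last $n-k$. This preserves anonymity, the degree and $\mathrm{Reg}_k$. Each entry is now the probability of an event divided by $k$ or by $n-k\ge k$, so the result is $\gamma$-stable. It is learnable by Proposition 12, because $N\theta_{d_-}\ge N^{\kappa'/(1+\kappa')}$. Its regret is at most
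$$\frac{1+\kappa'}{1-\kappa'}\cdot\frac\Lambda{\pi d_-}+\frac{C'}{d_-}+\frac1{2k\gamma},$$
which gives both upper bounds.

*Lower bound from fairness.* Let $d_+=\max\{\lceil C'\rceil,\ d(m,N^{1+\kappa'})\}$. Then $\theta_{d_++1}<N^{-1-\kappa'}$, so Proposition 16 applies. By (1), $d_+\le\max\{\lceil C'\rceil,(1+\kappa')(d+1)\}$. The first part of the proposition gives the lower bound in part 2. It also gives $\rho=\Omega(\min\{1,\Lambda/d\})$ when $\Lambda\ge C'$, and the second part gives the same when $\Lambda<C'$.

*Lower bound from stability.* Using the labels $\{1,L\}$, give $k$ individuals merit $u=1/(16k\gamma)$ and the others merit $0$. Exchanging two rows changes $P$ by at most $4u$. By anonymity and stability, any two individuals' probabilities of reaching the top $k$ differ by at most $4k\gamma u=1/4$. These probabilities average to $k/n\le1/2$, so each is at most $3/4$. The regret is at least $u/4=1/(64k\gamma)$. ∎

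## 5 Correlated Labels and Arbitrary Pools

Now let pools come from an arbitrary distribution on $\mathcal X^n$. Each pool has an arbitrary joint distribution of labels, with marginals $f^*(x_i)$. The learner sees $N$ independent pools, each with $m$ independent label vectors. It outputs a *policy*, meaning any map from pools to doubly stochastic matrices. We call $r$ *learnable under correlation* if some learner matches all shares of $r\circ f^*$ to within $\eta$, with probability at least $2/3$, on every such instance.

With unlimited data, either kind of dependence alone is harmless. If pools are i.i.d., the learner can keep one individual from each pool and use Proposition 12. If labels are independent given the pool, a ranking function of row degree $m$ has a bounded unbiased estimator $Y$, obtained by multiplying estimators across rows. Lemma 5 then applies, with $\mathcal K$ the doubly stochastic matrices and one test for each pair $(S,t)$.

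When both kinds are present, the rate $1/m$ is lost.

**Theorem 17.** Let $0<\eta\le1/10$.

1. For all $n$ and $m$, some anonymous ranking function is learnable under correlation from $O(\ln(nG)/\eta^2)$ pools and satisfies, for all $k$,
$$\mathrm{Reg}_k(r)=O\Big(\frac{\ln(en/k)\sqrt{\ln n}}{\eta\sqrt m}\Big).$$
2. For every $\kappa>0$, there is a $C$ such that the following holds when $m\ge C$ and $n/k\ge m^C$. Every ranking function that is learnable under correlation for one group, from any number of pools, has $\mathrm{Reg}_k(r)\ge m^{-1/2-\kappa}$.

The second part uses the following result.

**Theorem 18 (Sherstov, 2022, Theorem 1.1).** For every constant $\delta>0$ and every $M$, there is a DNF formula on $M$ variables, of size $M^{O(1)}$ and width $O(1)$, such that every real polynomial approximating it pointwise within $1/3$ has degree $\Omega(M^{1-\delta})$.

*Proof of Theorem 17, part 1.* We stack the logistic top-$k$ rules of Amos et al. (2019). Let $\varsigma(z)=1/(1+e^{-z})$ and $\omega>0$. For $s\in(0,n)$, let $y_i(s)=\varsigma(\omega u_i+\zeta(s))$, where $\zeta(s)$ is chosen so that $\sum_iy_i(s)=s$. With $y_i(0)=0$ and $y_i(n)=1$, set
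$$r(P)_{i,t}=y_i(t)-y_i(t-1)=\int_{t-1}^t\frac{\varsigma'(\omega u_i+\zeta(s))}{\sum_j\varsigma'(\omega u_j+\zeta(s))}\,ds.$$
This matrix is doubly stochastic. Among vectors in $[0,1]^n$ with sum $k$, the vector $y(k)$ maximizes $\omega\langle u,y\rangle$ plus the sum of the binary entropies of the coordinates. That sum lies between $0$ and $k\ln(en/k)$, so $\mathrm{Reg}_k(r)\le\ln(en/k)/\omega$.

If every merit moves by at most $\epsilon$, then $\zeta(s)$ moves by at most $\omega\epsilon$. Since $\ln\varsigma'$ is $1$-Lipschitz, each entry changes by a factor of at most $e^{4\omega\epsilon}$. Thus each column moves by at most $4\omega\epsilon$ in total variation.

Let $\hat u$ be the empirical merits from the $m$ label vectors. Hoeffding's bound gives $\mathbb E\|\hat u-u\|_\infty\le\sqrt{\ln(2n)/(2m)}$, whatever the correlations. Take $\omega=\frac\eta8\sqrt{2m/\ln(2n)}$, and let $Y$ be $r$ evaluated at $\hat u$. The expected shares of $Y$ are within $\eta/2$ of the true ones. Lemma 5, with $B=1$, matches them to within $\eta/2$. ∎

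*Proof of Theorem 17, part 2.* Asymptotic notation refers to $m\to\infty$ with $\kappa$ fixed. Let $M=\lceil m^{1+\kappa}\rceil$. By Theorem 18, there is a DNF $F:\{\pm1\}^M\to\{0,1\}$, of width $w=O(1)$ and with $T=m^{O(1)}$ terms, that no polynomial of degree $m$ approximates within $1/3$. Linear programming duality gives distributions $\nu_0,\nu_1$ on $\{\pm1\}^M$ with equal moments of order at most $m$ and with
$$\mathbb E_{\nu_1}F-\mathbb E_{\nu_0}F>2/3.$$
Let $\phi_j$ be the linear function that averages the $\pm1$ literals of term $j$. On the cube, it equals $1$ if the term is satisfied, and is at most $1-2/w$ otherwise.

*Two distributions over panels.* Call a point of $\{\pm1\}^M$ a *rater*, and a list of $M^2$ raters a *panel*. Let $a=1/(4\sqrt{M\ln M})$. For $z\in\{\pm1\}^M$, define a signed measure on raters by
$$Q_z(y)=2^{-M}\big(1+a\langle y,z\rangle\big).$$
It is affine in $z$, and has total mass $1$ and mean $az$. By Hoeffding's inequality, its negative part has mass at most $aMe^{-1/(2a^2M)}\le M^{-7}$. Its normalized positive part $\bar Q_z$ therefore satisfies $\|Q_z-\bar Q_z\|_1\le2M^{-7}$. Consequently,
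$$\big\|Q_z^{\otimes M^2}-\bar Q_z^{\otimes M^2}\big\|_1\le(1+2M^{-7})^{M^2}-1=o(1).$$

Let $\Sigma_c=\mathbb E_{z\sim\nu_c}Q_z^{\otimes M^2}$. Its marginal on any $m$ raters is the expectation of a polynomial of degree at most $m$ in $z$, and so does not depend on $c$. Let $\Pi_c$ be the normalization of the nonnegative measure $\Sigma_c+\Sigma_0^-+\Sigma_1^-$. Then $\Pi_0$ and $\Pi_1$ are distributions over panels that agree exactly on every set of $m$ raters. Moreover, $\Pi_c$ is within $o(1)$ of $\mathbb E_{z\sim\nu_c}\bar Q_z^{\otimes M^2}$.

Under $\bar Q_z^{\otimes M^2}$, the average rater $\bar y$ satisfies $\|\bar y-az\|_\infty\le a/(2w)$ with probability $1-o(1)$, again by Hoeffding's inequality. Call a panel
$$\textit{high}\ \text{ if }\ \max_j\phi_j(\bar y)\ge a\Big(1-\frac1{2w}\Big),\qquad\textit{low}\ \text{ if }\ \max_j\phi_j(\bar y)\le a\Big(1-\frac3{2w}\Big).$$
Up to $o(1)$, a panel from $\Pi_c$ is high with probability $\mathbb E_{\nu_c}F$, and low otherwise.

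*From panels to pools.* A pool contains $k$ members of $S$ for each term, and $n-kT\ge k$ non-members. Only the labels $1$ and $L$ occur. To draw a label vector, choose a uniformly random rater $y$ from the pool's panel. Each member for term $j$ receives label $L$ with probability $(1+\phi_j(y))/2$, and so has merit $(1+\phi_j(\bar y))/2$. Non-members are labeled independently, with merit $(1+a(1-1/w))/2$.

If the panel is high, there are $k$ members whose merit exceeds that of every non-member by at least $a/(4w)$. If it is low, every non-member exceeds every member by the same margin.

Suppose that $\mathrm{Reg}_k(r)<m^{-1/2-\kappa}=o(a)$. The expected fraction of the top $k$ given to $S$ is then $1-o(1)$ for high panels and $o(1)$ for low panels. Its expectations under $\Pi_1$ and $\Pi_0$ differ by at least $2/3-o(1)>2\eta$.

On the other hand, $m$ label vectors involve at most $m$ raters, so they have the same law under $\Pi_0$ and $\Pi_1$. Take the uniform distribution on $R$ disjoint pools, and give each an independent panel from $\Pi_c$. As $R\to\infty$, the probability that the sample repeats a pool tends to zero, and the true shares concentrate around their expectations. As in Lemma 6, a successful learner would distinguish two laws whose distance tends to zero. This is a contradiction. ∎

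## 6 Conclusions and Future Work

The number of labels per individual determines which ranking functions can be made multigroup fair. One label essentially forces UA ranking, and more individuals do not help. With $m$ labels and enough individuals, the regret at the top position falls to about $\ln n/(\pi m)$. For arbitrary pools with correlated labels, the best exponent of $m$ is $1/2$.

Theorem 17 is tight only in that exponent, and its learner outputs a policy on pools rather than a predictor for individuals. The exact dependence on $n$ and $m$ under correlation remains open. So does the price in the i.i.d. model when $N$ is below the polynomial threshold of Theorem 10, or when the learner may choose adaptively whom to label again.

## A Proofs of the Key Lemmas

*Proof of Lemma 13.* The construction adapts the classical integral representation of Coulomb wave functions. Choose $s\ge2$ and $\vartheta\in(0,\pi)$, depending only on $\kappa$, with $(1+\frac1{4s})/\vartheta\le(1+\kappa)/\pi$. Put $A=\Lambda/(2\vartheta)$. Using principal branches, define
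$$\psi(t)=(1+t)^{s+iA}(1-t)^{s-iA},\qquad H(y)=\int_{-1}^1\psi(t)e^{iyt}\,dt,\qquad h(y)=\frac{H(y)\overline{H(\bar y)}}Z,$$
where $Z=2\pi\int_{-1}^1(1-t^2)^{2s}dt$. The constant $Z$ does not depend on $A$.

By Plancherel's theorem, $h$ is a probability density on $\mathbb R$, and $\int|H(y+iv)|^2dy\le e^{2|v|}Z$. Property 1 follows by Cauchy–Schwarz.

For the mean, integration by parts gives $yH(y)=i\int\psi'(t)e^{iyt}dt$. Also, $\psi'/\psi=(2iA-2st)/(1-t^2)$. Apply Plancherel again. The odd term integrates to zero, leaving
$$\mathbb E\xi=\frac{2\pi}Z\int_{-1}^1 i\psi'\bar\psi\,dt=-2A\,\frac{\int_{-1}^1(1-t^2)^{2s-1}dt}{\int_{-1}^1(1-t^2)^{2s}dt}=-2A\Big(1+\frac1{4s}\Big)\ge-\frac{(1+\kappa)\Lambda}\pi.$$

For the upper tail, let $y\ge0$. Move the integral defining $H$ to the circular arc from $-1$ to $1$ in the upper half-plane on which $\arg\frac{1+t}{1-t}=\vartheta$. Write $t=\frac{\zeta-1}{\zeta+1}$ with $\arg\zeta=\vartheta$. Then $1-t^2=4\zeta/(1+\zeta)^2$ and $\operatorname{Im}t=2\operatorname{Im}\zeta/|1+\zeta|^2$, so $|1-t^2|=2\operatorname{Im}t/\sin\vartheta$. On the arc, therefore,
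$$|\psi(t)e^{iyt}|=e^{-A\vartheta}\Big(\frac{2\operatorname{Im}t}{\sin\vartheta}\Big)^se^{-y\operatorname{Im}t}=O_\kappa\big(e^{-\Lambda/2}(1+y)^{-s}\big).$$
The length of the arc depends only on $\vartheta$. Hence $h(y)=O_\kappa(e^{-\Lambda}(1+y)^{-2s})$ for $y\ge0$, and $\mathbb E\xi^+=O_\kappa(e^{-\Lambda})$. ∎

*Proof of Lemma 15.* For the first case, we prove a weighted Bernstein–Walsh inequality on $E=[-1,0]\cup[g,1]$ and then dualize it. In the closed upper half-plane, with principal square roots, let
$$\phi(z)=\frac{\sqrt{z-g}}{\sqrt{z+1}\,\sqrt z\,\sqrt{z-1}},\qquad V(z)=\operatorname{Re}\int_g^z\phi .$$
Extend $V$ to $\mathbb C$ by $V(\bar z)=V(z)$. It is continuous, since the singularities of $\phi$ are integrable. The function $\phi$ is real on $\mathbb R\setminus E$, so $V$ is harmonic off $E$ by Schwarz reflection. At infinity, $V(z)=\ln|z|+O(1)$.

For $x\in[0,g]$, we have $V(x)=-I(x)$, where
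$$I(x)=\int_x^g\sqrt{\frac{g-t}{t(1-t^2)}}\,dt.$$
In the interior of $E$, the function $\phi$ is purely imaginary. Thus $V=0$ on $[g,1]$ and $V=-I(0)$ on $[-1,0]$. Since $\int_0^g\sqrt{(g-t)/t}\,dt=\pi g/2$, the hypothesis gives $dI(0)\le\ln(1/\delta)$. Also, $I(b)\ge\frac23(g-b)^{3/2}g^{-1/2}$. Put $J=e^{dI(b)}$.

Let $q$ be a nonzero polynomial of degree at most $d$. Then $\ln|q|-dV$ is subharmonic off $E$ and bounded above near infinity. By the maximum principle, it is at most its maximum on $E$. At the point $b$, this reads
$$|q(b)|\le\frac1J\max\Big\{\frac1\delta\max_{[-1,0]}|q|,\ \max_{[g,1]}|q|\Big\}.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $E$ with $q(b)=\int q\,d\sigma$ for all such $q$, and with
$$\delta\,|\sigma|([-1,0])+|\sigma|([g,1])\le1/J.$$

Write $[b]$ for the point mass at $b$. The measures $J\delta\sigma^+$ and $J\delta([b]+\sigma^-)$ have equal moments of orders $0$ through $d$. Their common mass is at most $1$, and the first gives $(0,1]$ mass at most $\delta$. Adding the missing mass at $0$ to both yields $\nu_0$ and $\nu_1$.

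For the second case, Bernstein's inequality gives $|q(b)-q(0)|\le2db\max_{[-1,1]}|q|=\delta\max_{[-1,1]}|q|$. So $q(b)-q(0)=\int q\,d\sigma$ for a signed measure $\sigma$ with $|\sigma|([-1,1])\le\delta$. Normalizing $[0]+\sigma^+$ and $[b]+\sigma^-$ gives $\nu_0$ and $\nu_1$. ∎

*Proof of Lemma 11.* Let $U$ be uniform on $[0,1]$, and let $s\sim\mathrm{Bin}(m,U)$. Then $s$ is uniform on $\{0,\dots,m\}$, and $U$ given $s$ is $\mathrm{Beta}(s+1,m-s+1)$. Define $(\mathsf Bq)(s)=\mathbb E[q(U)\mid s]$. Its adjoint is $(\mathsf B^*g)(u)=\mathbb E[g(\mathrm{Bin}(m,u))]$. Since
$$\mathsf Bu^j=\frac{(s+1)\cdots(s+j)}{(m+2)\cdots(m+j+1)},$$
the polynomial $\mathsf B^*\mathsf Bu^j$ equals $\theta_ju^j$ plus terms of lower degree. The operator $\mathsf B^*\mathsf B$ is self-adjoint and preserves the polynomials of each degree bound, so $\mathsf B^*\mathsf Be_j=\theta_je_j$. Take $\hat e_j=\mathsf Be_j/\sqrt{\theta_j}$. ∎

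*Proof of Lemma 5.* Close $\mathcal T$ under negation, and run multiplicative weights on it. Before seeing sample $s$, let $\bar\phi_s$ be the weighted average of the tests, and let $h_s(z)$ maximize $\langle\bar\phi_s(z),v\rangle$ over $v\in\mathcal K$. Test $\phi$ then gains $\langle\phi(Z_s),Y_s-h_s(Z_s)\rangle$.

Because $\mathbb E[Y\mid Z]\in\operatorname{conv}\mathcal K$, the gain of $\bar\phi_s$ has nonpositive conditional mean. Let $R=B\sqrt{N\ln(2|\mathcal T|)}$. The regret of multiplicative weights is $O(R)$. By Azuma's inequality and a union bound, with probability at least $2/3$, the total gain of every test and of the algorithm is within $O(R)$ of its sum of conditional means. On that event, each test's sum of conditional means is at most $O(R)$. Dividing by $N$ proves the claim. ∎
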